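# The Limits of Calibration in Sparse Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the unknown noise levels of a jointly sparse multivariate regression can be estimated, and how many samples are needed to predict without knowing them. Suppose that $m$ tasks share $n$ observations and $s$ of $d$ covariates, and let $L=\log\binom ds$. Statistically, we show that when $m$, $n/s$ and $\log d/\log(2s)$ diverge, the minimax mean squared error for the log noise levels is asymptotically $1/(2n)+L^2/(mn^2)$. Our estimator attains this bound for every design. The bias that limits a single regression is therefore paid once, not $m$ times, even when $n\ll L$. For noise-normalized prediction we prove an all-or-nothing transition at $n=2L/\log m$. Computationally, we give a polynomial-time estimator that is rate optimal in mean absolute error under a sparse eigenvalue condition. Up to logarithms, it estimates almost all noise levels efficiently for sparsity up to $\min\{\sqrt{nm},n\}$, in place of the single-task limit $\sqrt n$. In mean squared error $\sqrt{nm}$ drops to $\sqrt n\,m^{1/4}$. A planted biclique reduction and a low-degree bound give evidence that this loss is unavoidable in polynomial time.

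## 1. Introduction

We consider $m$ linear regression tasks with a common design $\mathbf X\in\mathbb R^{n\times d}$,

$$\mathbf Y=\mathbf X\mathbf B^0+\mathbf W\mathbf D,\qquad \mathbf D=\operatorname{diag}(\sigma_1,\dots,\sigma_m). \tag{1}$$

The coefficient matrix $\mathbf B^0\in\mathbb R^{d\times m}$ has at most $s$ nonzero rows, and $\mathbf W$ has independent $N(0,1)$ entries. The noise levels $\sigma_k>0$ are unknown. We assume nothing about their sizes or about the sizes of the coefficients.

Liu, Wang and Zhao (2015) observed that such tasks should be *calibrated*, that is, weighted according to their noise levels. They proposed calibrated multivariate regression (CMR),

$$\widehat{\mathbf B}=\operatorname*{argmin}_{\mathbf B}\ \sum_{k=1}^m\|\mathbf Y_{*k}-\mathbf X\mathbf B_{*k}\|_2+\lambda\sum_{j=1}^d\|\mathbf B_{j*}\|_2,$$

in which the residual of each task serves as an estimate of its noise level. Their analysis needs a restricted eigenvalue condition and $n\gtrsim s(m+\log d)$. Its bounds scale with $\sigma_{\max}=\max_k\sigma_k$. It controls only the average of the estimated noise levels, with an error bound of order at least $\sigma_{\max}s/n$ however large $m$ is.

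To measure the success of calibration, each task should be judged on its own scale. We use the losses

$$\mathcal E_q=\frac1m\sum_{k=1}^m\Big|\log\frac{\widehat\sigma_k}{\sigma_k}\Big|^q\quad(q=1,2),\qquad \mathcal P=\frac1{nm}\|\mathbf X(\widehat{\mathbf B}-\mathbf B^0)\mathbf D^{-1}\|_{\rm F}^2 .$$

The last is the in-sample excess version of the adjusted prediction error reported by Liu et al. (2015).

Let $L=\log\binom ds$, which is about $s\log(d/s)$. For one task, the square-root and scaled Lasso estimate the noise level with relative error of order $n^{-1/2}+s\log d/n$ (Belloni et al., 2011; Sun and Zhang, 2012). When $s$ is well below $\sqrt d$, any single-task method meets two barriers:

(i) Root-$n$ accuracy requires $L\lesssim\sqrt n$ (Verzelen and Gassiat, 2018).

(ii) No estimator is consistent when $L\gg n$ (Verzelen, 2012).

The brain imaging study that motivated CMR has $n=58$, $d=5000$, $s=25$ and $L\approx155$, so $L$ exceeds $n$. It also has $m=500$ tasks. We show that many tasks move both barriers, and by how much.

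- **Noise levels.** The minimax risk in $\mathcal E_2$ is asymptotically $1/(2n)+L^2/(mn^2)$, with both constants exact (Theorem 3).
- **Prediction.** The minimax risk in $\mathcal P$ jumps from $1$, the risk of reproducing the data, to $0$ at $n=2L/\log m$ (Corollary 5).
- **Computation.** A polynomial-time estimator is rate optimal in $\mathcal E_1$ (Theorems 7 and 8). It also yields confidence intervals for coefficients when $s\gg\sqrt n$ (Corollary 9). In $\mathcal E_2$ there is a polynomial gap between the statistical and computational rates, under a planted biclique conjecture (Theorem 10).

The estimators are defined in §2 and analyzed in §3. Polynomial-time calibration is treated in §4. Related work and limitations are discussed in §5, and the proofs are in the appendices.

**Notation:** $\mathbf A_{j*}$ and $\mathbf A_{*k}$ are a row and a column of $\mathbf A$. Its spectral and Frobenius norms are $\|\mathbf A\|_2$ and $\|\mathbf A\|_{\rm F}$, and $\mathbf A^+$ is its pseudoinverse. $\mathbf X_T$ consists of the columns indexed by $T$. Logarithms and positive parts of vectors are taken entrywise. We write $\boldsymbol\Theta=\mathbf X\mathbf B^0$ and $M=\lfloor d/s\rfloor$, and $S$ is a fixed set of size $s$ containing the nonzero rows of $\mathbf B^0$. We always assume $n\ge4s$ and $d\ge2s$. The positive constants $c,C$ may change from line to line and are universal unless stated otherwise.

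## 2. Method

For each $T\subseteq\{1,\dots,d\}$ of size $s$, let $\boldsymbol\Pi_T$ be the projector onto a fixed $s$-dimensional subspace containing the columns of $\mathbf X_T$. Each $T$ proposes a vector $\boldsymbol a(T)\in\mathbb R^m$ of log noise levels,

$$a_k(T)=\log\frac{\|(\mathbf I-\boldsymbol\Pi_T)\mathbf Y_{*k}\|_2}{\sqrt{n-s}} .$$

Maximum likelihood minimizes $\sum_ka_k(T)$. This criterion can trade a large misfit on one task for small chance gains on all the others. We forbid such trades by counting only the tasks on which a competitor does better:

$$\rho_q(T)=\max_{|T'|=s}\big\|(\boldsymbol a(T)-\boldsymbol a(T'))_+\big\|_q,\qquad q=1,2 .$$

Let $\mathcal A$ be the family of supports with $\rho_1(T)\le\max\{t_0,\min_{T'}\rho_1(T')\}$, where

$$t_0=\frac{4(m+L)+6\sqrt{sm(m+L)}}{n-3s}.$$

We do not select a member of $\mathcal A$. The *minimax calibration* (MMC) estimator is a center of their proposals,

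$$\log\widehat{\boldsymbol\sigma}=\operatorname*{argmin}_{\boldsymbol x\in\mathbb R^m}\ \max_{T\in\mathcal A}\big\{\|\boldsymbol x-\boldsymbol a(T)\|_2^2-\rho_2(T)^2\big\}. \tag{2}$$

For prediction we apply the same one-sided comparison to the residual sums of squares:

$$\Psi(T)=\max_{|T'|=s}\sum_{k=1}^m\big(e^{2a_k(T)-2a_k(T')}-1\big)_+,\qquad \widehat T\in\operatorname*{argmin}_{|T|=s}\Psi(T),\qquad \widehat{\mathbf B}=\mathbf X^+\boldsymbol\Pi_{\widehat T}\mathbf Y. \tag{3}$$

Thus $\widehat T$ must fit well under the calibration proposed by every other support. Both estimators enumerate all supports.

## 3. Statistical Properties

Two lemmas drive the analysis. The first says that a wrong support has a limited budget for overfitting. Its leading term $L/n$ is shared among all tasks.

**Lemma 1** *Let $N=n-3s$, $x\ge0$ and $\Gamma=2(m+L+x)$. For every $\mathbf X,\mathbf B^0,\mathbf D$, with probability at least $1-3e^{-x}$,*

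$$N\rho_1(S)\le\Gamma+\sqrt{8sm\Gamma},\qquad N\rho_2(S)\le\big((2m)^{1/4}+\sqrt{L+x}\big)^2+\sqrt{8s\Gamma}.$$

The second says that almost the whole budget can be spent on one task without being noticed. By the *Gaussian design* we mean that $\mathbf X$ has independent $N(0,1)$ entries and is independent of the noise.

**Lemma 2** *Let $\gamma\in[1/4,1)$ and $b=\gamma s\log M/n$. Consider the Gaussian design and $\boldsymbol w\sim N(\mathbf 0,\mathbf I_n)$. There is a random $s$-sparse vector $\boldsymbol\beta$, independent of $(\mathbf X,\boldsymbol w)$, such that the total variation distance between $(\mathbf X,\mathbf X\boldsymbol\beta+e^{-b}\boldsymbol w)$ and $(\mathbf X,\boldsymbol w)$ is at most $2sM^{-(1-\sqrt\gamma)^2}$.*

The lemmas are proved in Appendices A and B. We write $\mathfrak M(\mathcal E_2)$ and $\mathfrak M(\mathcal P)$ for the minimax expected losses over $(\mathbf B^0,\mathbf D)$ under the Gaussian design. Our upper bounds hold for every fixed design.

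### 3.1 Main Result

**Theorem 3** *Let*

$$\mathcal V=\frac1{2n}+\frac{L^2}{mn^2}.$$

*(i) For every $\mathbf X,\mathbf B^0,\mathbf D$, the estimator (2) satisfies $\mathbb E\,\mathcal E_2\le C\mathcal V$. If $m$, $n/s$ and $d/s$ tend to infinity, then $\mathbb E\,\mathcal E_2\le(1+o(1))\mathcal V$ uniformly in $\mathbf X,\mathbf B^0,\mathbf D$.*

*(ii) Let $m,d\to\infty$. If $\log s=o(\log d)$, then $\mathfrak M(\mathcal E_2)\ge(1-o(1))\mathcal V$. If only $d/s^5\to\infty$, then $\mathfrak M(\mathcal E_2)\ge(1/16-o(1))\mathcal V$.*

The proof is in Appendix C. No relation between $n$ and $L$ is assumed. The term $1/(2n)$ is asymptotically the risk of an oracle that observes the noise directly, and we call an estimator *efficient* if it matches this oracle. Under the asymptotic conditions of the theorem, efficient estimation in $\mathcal E_2$ is possible exactly when $m\gg L^2/n$. Consistent estimation is possible exactly when $m\gg(L/n)^2$.

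### 3.2 Calibrated Prediction

**Theorem 4** *Fix $\epsilon\in(0,1)$.*

*(i) There is $C_\epsilon$ such that, if $n\ge C_\epsilon s$ and $\log m\le n$, then for every $\mathbf X,\mathbf B^0,\mathbf D$ the estimator (3) satisfies*

$$\mathbb E\,\mathcal P\le C_\epsilon\Big(\frac sn+\frac{e^{(2+\epsilon)L/n}-1}m\Big).$$

*(ii) Let $n\to\infty$, $L/n\to\infty$ and $\log s=o(\log d)$. Then eventually*

$$\mathfrak M(\mathcal P)\ge c\min\Big\{1,\frac{e^{(2-\epsilon)L/n}}m\Big\}.$$

*If also $m\le e^{(2-\epsilon)L/n}$, then $\mathfrak M(\mathcal P)\to1$.*

The proof is in Appendix D. Part (ii), together with part (i) applied with $\epsilon/2$, gives a sharp threshold.

**Corollary 5** *Let $m,d\to\infty$, $s=o(n)$, $\log m\le n$ and $\log s=o(\log d)$. For every fixed $\epsilon\in(0,1)$,*

$$\mathfrak M(\mathcal P)\to\begin{cases}0&\text{if } n\ge(2+\epsilon)L/\log m,\\ 1&\text{if } n\le(2-\epsilon)L/\log m.\end{cases}$$

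**Remark 6** *If $\mathbf D$ is known, best subset least squares applied to $\mathbf Y\mathbf D^{-1}$ has risk at most of the usual joint sparsity order $s/n+L/(nm)$ (compare Lounici et al., 2011). Theorem 4 recovers this order without knowing $\mathbf D$ when $L\lesssim n$. When $L\gg n\gg s$, the two problems separate. With known noise levels, $m\gg L/n$ tasks suffice for consistent prediction. With unknown noise levels, $e^{(2+o(1))L/n}$ tasks are needed.*

## 4. Computational Algorithm

We now give a polynomial-time estimator that does not use $s$. Let $\ell=\log(dm)$ and $\tau=\sqrt{m\ell}+\ell$, and split the observations into two halves.

### 4.1 Exchange Search

The following routine takes a design and a response matrix. Inside it, $n$, $m$ and $\tau$ refer to the data passed to it, while $\ell$ stays fixed. Let $\mathbf P_T$ be the projector onto the column space of $\mathbf X_T$, let $r_T$ be its rank, and put $F(T)=\|(\mathbf I-\mathbf P_T)\mathbf Y\|_{\rm F}^2$.

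For each size $1\le K\le\min\{d-1,c_0n/\ell\}$, start from any set $T$ of size $K$. While some exchange of one element reduces $F(T)$ by more than the fraction $1/(nm)$, make that exchange. Among the resulting sets, return the minimizer of

$$Q(T)=\frac{F(T)}{n-r_T}\Big(1+\frac{C_0|T|\tau}{nm}\Big),$$

together with its value. The constants $c_0,C_0$ are universal and are fixed in Appendix E. On rational input, the logarithms of the nonzero values of $F$ are polynomially bounded in the input length. Hence the routine runs in polynomial time.

Adding an irrelevant covariate to $m$ standardized tasks lowers $F$ by about $m$. In an exchange this amount cancels, so the search responds to signals of the much smaller order $\tau$.

The *exchange calibration* (EXC) estimator has three steps.

(1) Run the search on each task separately, using the first half. Call the returned values $\widetilde\sigma_k^2$.

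(2) Run it on the second half, jointly on the responses $\mathbf Y_{*k}/\widetilde\sigma_k$. Call the returned set $\widehat T$.

(3) Run it on each task separately, using all observations. Call the returned values $U_k$, and output

$$\widehat\sigma_k^2=\min\Big\{\frac{\|(\mathbf I-\mathbf P_{\widehat T})\mathbf Y_{*k}\|_2^2}{n-r_{\widehat T}},\ U_k\Big\},$$

where the residual is computed from all observations.

### 4.2 Rates of Convergence

In this subsection $C$ may depend on the constant $\kappa$ below, and $C_\kappa$ is a sufficiently large constant depending only on $\kappa$.

**Assumption 1** *For some $\kappa\in(0,1]$ we have $C_\kappa s\le\min\{d,n/\ell\}$. In each half of the sample, the Gram matrix of any set of at most $C_\kappa s$ columns, divided by the number of rows, has eigenvalues in $[\kappa,1/\kappa]$.*

We compare EXC with the oracle $\sigma_k^*=\sigma_k\|\mathbf W_{*k}\|_2/\sqrt n$.

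**Theorem 7** *Let $\Delta_k=\log(\widehat\sigma_k/\sigma_k^*)$. Under Assumption 1, with probability at least $1-C/d$, EXC satisfies*

$$\frac{\|\boldsymbol\Delta\|_1}m\le C\Big(\frac{\sqrt s}n+\frac{s\tau}{nm}\Big),\qquad \frac{\|\boldsymbol\Delta\|_2^2}m\le C\,\frac{s\ell}n\Big(\frac1n+\frac{s\tau}{nm}\Big),\qquad \|\boldsymbol\Delta\|_\infty\le\frac{Cs\ell}n .$$

Hence $\mathcal E_1=O_P(n^{-1/2}+s\tau/(nm))$. This rate is optimal when $\log m\lesssim\log d$.

**Theorem 8** *Let $d/s^5\to\infty$ and $s\log d\le n$. Under the Gaussian design, for every estimator there is $(\mathbf B^0,\mathbf D)$ such that, with probability at least $1/2-o(1)$,*

$$\mathcal E_1\ge c\Big(\frac1{\sqrt n}+\frac sn\sqrt{\frac{\log d}m}+\frac{s\log d}{nm}\Big).$$

The proofs are in Appendices E and F. If $d\to\infty$, $m\ge\ell$ and $s^2\ell=o(nm)$, Theorem 7 gives $\widehat\sigma_k/\sigma_k^*=1+o(n^{-1/2})$ for all but a vanishing fraction of the tasks.

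The set $\widehat T$ also reduces the bias of debiased coefficient estimates (Zhang and Zhang, 2014).

**Corollary 9** *Suppose Assumption 1 holds. Fix $j$, and let $\boldsymbol u\in\mathbb R^n$ depend only on $\mathbf X$ and satisfy $\|\mathbf X^T\boldsymbol u-\boldsymbol e_j\|_\infty\le A\sqrt{\ell/n}$. Let $\widehat{\mathbf B}$ be least squares on $\widehat T$, and put $\check B_{jk}=\widehat B_{jk}+\boldsymbol u^T(\mathbf Y-\mathbf X\widehat{\mathbf B})_{*k}$. With probability at least $1-C/d$,*

$$\frac1m\sum_{k=1}^m\Big(\frac{\check B_{jk}-B^0_{jk}}{\sigma_k}-\boldsymbol u^T\mathbf W_{*k}\Big)^2\le CA^2\,\frac{s\ell}n\Big(\frac1n+\frac{s\tau}{nm}\Big).$$

For well-conditioned Gaussian designs, a convex program finds such a $\boldsymbol u$ with $A=O(1)$ (Javanmard and Montanari, 2014). Suppose that $m\to\infty$, $s\ell=o(n)$ and $s^2\ell\tau=o(nm)$. Since $\|\boldsymbol u\|_2\gtrsim n^{-1/2}$, the normal intervals $\check B_{jk}\pm z_{\alpha/2}\widehat\sigma_k\|\boldsymbol u\|_2$ then cover a fraction $1-\alpha+o_P(1)$ of the coefficients in row $j$. For a single task with unknown design covariance, uniformly valid intervals of this length require $s\log d\lesssim\sqrt n$ (Cai and Guo, 2017).

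### 4.3 A Computational Barrier

Up to logarithms, the excess $\mathcal E_2$ risk is $s^2/(n^2m)$ for MMC and $s^2/(n^2\sqrt m)$ for EXC. We explain the difference using the partite bipartite planted clique conjecture of Brennan and Bresler (2020).

**Conjecture 1** *Consider a bipartite graph with $d$ left vertices, split into $s$ equal parts, and $m_0$ right vertices. Under the null, edges are independent with probability $1/2$. Under the alternative, one uniform vertex from each part is in addition joined to all of $k_0$ uniformly chosen right vertices. Suppose that $d$ and $m_0$ are polynomially related, $s=o(\sqrt d)$ and $k_0=o(\sqrt{m_0})$. Then no randomized polynomial-time test has both error probabilities tending to zero.*

**Theorem 10** *Let $n,d,m,s\to\infty$ be polynomially related, with $s$ a power of two dividing $d$, $s^2=o(d)$ and $s\log d=o(n)$.*

*(i) Under Conjecture 1, no polynomial-time estimator satisfies*

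$$\mathcal E_2=o_P\Big(\frac{s^2\sqrt{\min\{m,s\}}}{n^2m\log^2d}\Big)$$

*uniformly over $(\mathbf B^0,\mathbf D)$ and designs obeying Assumption 1 with $\kappa=1/4$.*

*(ii) Under the Gaussian design, let $\mathbb P_0$ be the law with $\mathbf B^0=\mathbf 0$ and $\mathbf D=\mathbf I$. For every sequence of degrees $p\ge2$ there is a mixture $\mathbb P_1$ of models (1) with two properties. Every polynomial $f(\mathbf X,\mathbf Y)$ of degree at most $p$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$. Yet any estimator that uniformly achieves*

$$\mathcal E_2=o_P\Big(\frac{s^2\min\{\sqrt m,s\}}{n^2mp^4}\Big)$$

*yields a consistent test of $\mathbb P_0$ against $\mathbb P_1$.*

The proof is in Appendix G. Take $s=n^\alpha$ with $1/2<\alpha<1$, and ignore logarithms. Efficiency in $\mathcal E_2$ is statistically possible from $m=n^{2\alpha-1}$ tasks, and EXC achieves it from $m=n^{4\alpha-2}$. Under Conjecture 1, a polynomial gap exists for every such $\alpha$, and the exponent $4\alpha-2$ is optimal for $\alpha\le2/3$. Part (ii), with $p$ polylogarithmic, is low-degree evidence (Kunisky et al., 2019) for this exponent at every $\alpha$.

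## 5. Discussion and Conclusion

The closest work on noise estimation with several tasks is Tan et al. (2022). It corrects the residuals of convex estimators for Gaussian designs with known covariance and $d$ comparable to $n$. Bellec and Romon (2021) develop multi-task inference when the design covariance is known or its inverse has sparse columns. Molstad (2022) studies a pivotal extension of the square-root Lasso to correlated noise. Theorems 3(i) and 4(i) need no condition on the design, and Theorem 7 needs only sparse eigenvalues. Factor analysis also estimates many noise levels jointly (Bai and Li, 2012), but it relies on low rank. Our gains already appear when $m\le s$, where $\mathbf B^0$ may have full column rank.

Several ingredients have earlier sources.

- Pairwise comparison of models follows Birgé (2006). The center (2) uses the argument behind Kirszbraun's (1934) extension theorem.
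- Reeves et al. (2019) found an all-or-nothing threshold $2s\log(d/s)/\log(1+\mathrm{SNR})$ for a single regression with binary coefficients. Lemma 2 is a variant of their indistinguishability result. We prove it by soft covering (Wyner, 1975), with the geometric power allocation of Joseph and Barron (2014).
- Exchange searches were analyzed by Shalev-Shwartz et al. (2010) and Axiotis and Sviridenko (2021). The signal level $\tau$ is known from the normal means model (Kolar et al., 2011; Butucea et al., 2023).
- Our reduction uses the Gaussianization of Ma and Wu (2015), in the spirit of the sparse CCA reduction of Gao et al. (2017).

The results have limits. MMC takes exponential time and needs an upper bound on the sparsity. The exact lower bounds require $\log s=o(\log d)$. The computational bounds in $\mathcal E_2$ match only up to logarithms, and our polynomial-time guarantees do not cover $n\ll s\log d$.

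## Appendix A. Proof of Lemma 1

We repeatedly use a standard bound (Laurent and Massart, 2000; Boucheron et al., 2013). For standard normal $\boldsymbol g$ and symmetric $\mathbf A$,

$$\mathbb P\big(\boldsymbol g^T\mathbf A\boldsymbol g-\operatorname{tr}\mathbf A>2\|\mathbf A\|_{\rm F}\sqrt x+2\|\mathbf A\|_2x\big)\le e^{-x}. \tag{4}$$

The term linear in $x$ can be dropped if $\mathbf A\preceq\mathbf 0$.

**Proof** Fix $T$. Let $\mathbf H_T$ be the projector onto a $3s$-dimensional space containing the ranges of $\boldsymbol\Pi_S$ and $\boldsymbol\Pi_T$. Define

$$R_k=\|(\mathbf I-\mathbf H_T)\mathbf W_{*k}\|_2^2,\quad A_k=\|(\mathbf H_T-\boldsymbol\Pi_S)\mathbf W_{*k}\|_2^2,\quad A_k'=\|(\mathbf H_T-\boldsymbol\Pi_T)\mathbf Y_{*k}\|_2^2/\sigma_k^2 .$$

Since $\boldsymbol\Pi_S\boldsymbol\Theta=\boldsymbol\Theta$, we have $a_k(S)-a_k(T)=G_k-G_k'$, where

$$G_k=\tfrac12\log(1+A_k/R_k),\qquad G_k'=\tfrac12\log(1+A_k'/R_k).$$

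Here $R_k\sim\chi^2_N$ is independent of $(A_k,A_k')$, $A_k\sim\chi^2_{2s}$, and $A_k'$ is noncentral $\chi^2_{2s}$. Hence $G_k'$ is stochastically larger than $G_k$.

The variable $e^{-2G_k}$ is $\mathrm{Beta}(N/2,s)$. This is the law of a product of independent $\mathrm{Beta}(N/2+i,1)$ variables, $0\le i<s$. So $G_k$ has the law of $\sum_{i<s}E_i/(N+2i)$, with independent standard exponentials $E_i\sim\chi_2^2/2$. Its mean $\mu$ is at most $s/N$.

Define $\xi_k,\xi_k'\ge0$ by

$$N(G_k-\mu)_+=\xi_k+\sqrt{2s\xi_k},\qquad N(\mu-G_k')_+=\sqrt{2s\xi_k'}. \tag{5}$$

By (4), each of the vectors $\boldsymbol\xi,\boldsymbol\xi'$ has independent entries that are stochastically dominated by standard exponentials. Moreover,

$$N(a_k(S)-a_k(T))_+\le\xi_k+\sqrt{2s\xi_k}+\sqrt{2s\xi_k'}. \tag{6}$$

Put $y=L+x$. By (4), each of $\|\boldsymbol\xi\|_1$ and $\|\boldsymbol\xi'\|_1$ exceeds $m+\sqrt{2my}+y\le\Gamma$ with probability at most $e^{-y}$.

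For the Euclidean norm, dominate $\xi_k$ by $\|\boldsymbol g_k\|_2^2/2$, with $\boldsymbol g_k$ standard normal in $\mathbb R^2$. The function $(\sum_k\|\boldsymbol g_k\|_2^4/4)^{1/4}$ is $2^{-1/2}$-Lipschitz and has mean at most $(2m)^{1/4}$. By Gaussian concentration, $\|\boldsymbol\xi\|_2\le((2m)^{1/4}+\sqrt y)^2$ except with probability $e^{-y}$.

Taking norms in (6) and a union bound over the $e^L$ sets $T$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

**Proof** Choose $s$ disjoint *sections* of $M$ columns each, and draw $J_i$ uniformly from section $i$, independently. Put $\theta=M^{-2\gamma/n}$ and

$$\boldsymbol y_0=\boldsymbol w,\qquad \boldsymbol y_i=\sqrt{1-\theta}\,\mathbf X_{*J_i}+\sqrt\theta\,\boldsymbol y_{i-1}.$$

Then $\boldsymbol y_s=\mathbf X\boldsymbol\beta+e^{-b}\boldsymbol w$ with $\boldsymbol\beta$ $s$-sparse.

Let $\eta$ be the total variation distance between the joint law of the first section and $\boldsymbol y_1$, and the law of independent standard normals. Step $i$ uses a section independent of all earlier ones. By induction and the triangle inequality, the distance in the lemma is at most $s\eta$.

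Under the independent law, the likelihood ratio of one step is $M^{-1}\sum_j\Lambda_j$. Here $\Lambda_j$ is the likelihood ratio for the $n$ coordinate pairs of $(\mathbf X_{*j},\boldsymbol y_1)$ to have correlation $\sqrt{1-\theta}$. Given $\boldsymbol y_1$, the $\Lambda_j$ are independent with mean one.

For $\alpha\in(0,1]$, a Gaussian integral and the inequality $1-\alpha^2(1-\theta)\ge\theta^{\alpha^2}$ give

$$\mathbb E\Lambda_j^{1+\alpha}=\theta^{-n\alpha/2}\big(1-\alpha^2(1-\theta)\big)^{-n/2}\le M^{\gamma\alpha(1+\alpha)} .$$

For independent centered $V_j$, von Bahr and Esseen (1965) proved $\mathbb E|\sum_jV_j|^{1+\alpha}\le2\sum_j\mathbb E|V_j|^{1+\alpha}$. Since $\mathbb E|\Lambda_j-1|^{1+\alpha}\le2\,\mathbb E\Lambda_j^{1+\alpha}$, we obtain

$$\eta=\tfrac12\mathbb E\Big|\frac1M\sum_j(\Lambda_j-1)\Big|\le2M^{\gamma\alpha-\alpha/(1+\alpha)}.$$

The choice $1+\alpha=\gamma^{-1/2}$ makes the exponent $-(1-\sqrt\gamma)^2$. ∎

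## Appendix C. Proof of Theorem 3

**Proof of (i)** Splitting a vector into its positive and negative parts gives

$$\|\boldsymbol a(T)-\boldsymbol a(T')\|_q^q\le\rho_q(T)^q+\rho_q(T')^q,\qquad q=1,2. \tag{7}$$

The optimality condition for (2) says that $\log\widehat{\boldsymbol\sigma}=\sum_T\pi_T\boldsymbol a(T)$, where $\pi$ is a probability vector on the sets attaining the maximum. The optimal value therefore equals

$$\sum_T\pi_T\big\{\|\log\widehat{\boldsymbol\sigma}-\boldsymbol a(T)\|_2^2-\rho_2(T)^2\big\}=\frac12\sum_{T,T'}\pi_T\pi_{T'}\big\{\|\boldsymbol a(T)-\boldsymbol a(T')\|_2^2-\rho_2(T)^2-\rho_2(T')^2\big\}.$$

By (7), this is nonpositive.

Let $\boldsymbol h=\log\widehat{\boldsymbol\sigma}-\boldsymbol a(S)$. If $\rho_1(S)\le t_0$, then $S\in\mathcal A$, and so $\|\boldsymbol h\|_2\le\rho_2(S)$. In all cases, convexity and (7) give

$$\|\boldsymbol h\|_2\le\|\boldsymbol h\|_1\le2\max\{t_0,\rho_1(S)\}.$$

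Lemma 1 with $x=m+L$ gives $\mathbb P(\rho_1(S)>t_0)\le3e^{-m}$. Integrating its tail bounds gives $\mathbb E\rho_1(S)^4\le Ct_0^4$ and, for each $\epsilon>0$,

$$N\{\mathbb E\rho_2(S)^2\}^{1/2}\le(1+\epsilon)L+C_\epsilon\sqrt{s(m+L)} .$$

Applying Cauchy–Schwarz on the exceptional event, we obtain

$$\mathbb E\|\boldsymbol h\|_1^2\le Ct_0^2,\qquad \mathbb E\|\boldsymbol h\|_2^2\le\mathbb E\rho_2(S)^2+\frac{Ct_0^2}m,\qquad \frac{t_0^2}m\le C\,\frac{sm+sL+L^2/m}{n^2}. \tag{8}$$

The total error is $\boldsymbol h+\boldsymbol\zeta$, where $\boldsymbol\zeta=\boldsymbol a(S)-\log\boldsymbol\sigma$. Each $\zeta_k$ has the law of $\frac12\log(\chi^2_{n-s}/(n-s))$. Thus $\mathbb E\zeta_k^4\le C/n^2$, and $\mathbb E\zeta_k^2=(1+o(1))/(2n)$ when $n/s\to\infty$. Since $L\ge s\log(d/s)$, (8) proves $\mathbb E\,\mathcal E_2\le C\mathcal V$.

Now let $m,n/s,d/s\to\infty$, and put $\varrho^2=m\mathcal V$. Then $sm+sL+L^2/m=o(n^2\varrho^2)$, so

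$$\mathbb E\|\boldsymbol h\|_2^2\le L^2/n^2+o(\varrho^2),\qquad \mathbb E\|\boldsymbol h\|_1^2=o(m\varrho^2).$$

By Hölder's inequality, $|\langle\boldsymbol h,\boldsymbol\zeta\rangle|\le\|\boldsymbol h\|_1^{1/2}\|\boldsymbol h\|_2^{1/2}\|\boldsymbol\zeta\|_4$. Hence

$$\mathbb E|\langle\boldsymbol h,\boldsymbol\zeta\rangle|\le\big(\mathbb E\|\boldsymbol h\|_1^2\ \mathbb E\|\boldsymbol h\|_2^2\ \mathbb E\|\boldsymbol\zeta\|_4^4\big)^{1/4}=o\big(\varrho\sqrt{m/n}\big)=o(\varrho^2).$$

Therefore $\mathbb E\|\boldsymbol h+\boldsymbol\zeta\|_2^2\le(1+o(1))\varrho^2$. ∎

**Proof of (ii)** Take any fixed $\gamma\in[1/4,1)$ in the first case, and $\gamma=1/4$ in the second. The distance in Lemma 2 is then $o(1)$, and $b=(\gamma+o(1))L/n$.

Draw $k^*$ uniformly from the tasks and $\boldsymbol t$ uniformly from $[-R,R]^m$. Put $\log\boldsymbol\sigma=\boldsymbol t-b\boldsymbol e_{k^*}$. Let $\mathbf B^0$ have the single nonzero column $\mathbf B^0_{*k^*}=e^{t_{k^*}}\boldsymbol\beta$. By Lemma 2, at a cost of $o(1)$ in total variation we may assume that $\mathbf Y_{*k}=e^{t_k}\mathbf W_{*k}$ for every $k$.

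Let $\zeta_k=\log\|\mathbf W_{*k}\|_2-\mathbb E\log\|\mathbf W_{*k}\|_2$. Its variance $v$ is a quarter of the trigamma function at $n/2$, so $v\ge1/(2n)$. Its kurtosis is bounded.

The data are determined by $\mathbf X$, the directions of the columns of $\mathbf W$, and $\boldsymbol t+\boldsymbol\zeta$. For large enough $R$, the pair $(\boldsymbol t+\boldsymbol\zeta,\boldsymbol\zeta)$ is within $o(1)$ in total variation of an independent pair. So at a further cost of $o(1)$, the error of any estimator is

$$\boldsymbol x+\boldsymbol\zeta+b\boldsymbol e_{k^*},\qquad \boldsymbol x=\log\widehat{\boldsymbol\sigma}-(\boldsymbol t+\boldsymbol\zeta),$$

with $\boldsymbol x$, $\boldsymbol\zeta$ and $k^*$ independent. Given $\boldsymbol x$,

$$\mathbb E\big(|\langle\boldsymbol x,\boldsymbol\zeta\rangle|+b|x_{k^*}|+b|\zeta_{k^*}|\big)\le(\|\boldsymbol x\|_2^2+mv+b^2)/\sqrt m .$$

Also $\|\boldsymbol\zeta\|_2^2=(1+o_P(1))mv$. With probability tending to one, the squared error is therefore at least $(1-o(1))(mv+b^2)$. Divide by $m$, and let $\gamma\uparrow1$ in the first case. ∎

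## Appendix D. Proof of Theorem 4

**Proof of (i)** We use the notation of Appendix A. For any $T$, put $x_k=(e^{2a_k(T)-2a_k(S)}-1)_+$. Then

$$A_k'\le A_k+(R_k+A_k)x_k\le\|\mathbf H_T\mathbf W_{*k}\|_2^2+\|\mathbf W_{*k}\|_2^2\,x_k .$$

Since $\boldsymbol\Pi_T\mathbf Y_{*k}-\boldsymbol\Theta_{*k}=\sigma_k\mathbf H_T\mathbf W_{*k}-(\mathbf H_T-\boldsymbol\Pi_T)\mathbf Y_{*k}$, it follows that

$$\|\boldsymbol\Pi_T\mathbf Y_{*k}-\boldsymbol\Theta_{*k}\|_2^2/\sigma_k^2\le4\|\mathbf H_T\mathbf W_{*k}\|_2^2+2\|\mathbf W_{*k}\|_2^2\,x_k .$$

At $T=\widehat T$ we have $\sum_kx_k\le\Psi(\widehat T)\le\Psi(S)$. Projecting onto the range of $\mathbf X$ cannot increase the loss, so

$$nm\,\mathcal P\le4\max_T\|\mathbf H_T\mathbf W\|_{\rm F}^2+2\Psi(S)\max_k\|\mathbf W_{*k}\|_2^2. \tag{9}$$

By (4), the first maximum has mean at most $C(sm+L)$. The second has $L^2$ norm at most $Cn$, because $\log m\le n$.

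It remains to bound $\Psi(S)\le\max_T\sum_k(e^{2G_k}-1)$. Fix $\delta\in(0,1)$ and put $\lambda=2(1+\delta)/N$. By (5), $2G_k\le u_k+v_k$, where

$$u_k=\lambda\big(\min\{\xi_k,\log m\}+C_\delta s\big),\qquad v_k=\lambda(\xi_k-\log m)_+ .$$

The $u_k$ are bounded by a constant depending on $\delta$, and $e^v-1$ is superadditive on $[0,\infty)$. With $\Xi=\max_T\sum_k(\xi_k-\log m)_+$, this gives

$$\Psi(S)\le C_\delta\Big(\frac{sm+\max_T\|\boldsymbol\xi\|_1}n+e^{\lambda\Xi}-1\Big).$$

By Appendix A, $\max_T\|\boldsymbol\xi\|_1$ has $L^2$ norm at most $C(m+L)$. Next,

$$\mathbb E\exp\{(\xi_k-\log m)_+/(1+\delta)\}\le1+1/(m\delta),$$

so $\mathbb Ee^{\Xi/(1+\delta)}\le e^{L+1/\delta}$. Hence $\Xi$ is stochastically dominated by $(1+\delta)(L+1/\delta+E)$, with $E$ standard exponential. For $N$ larger than a constant, it follows that

$$\{\mathbb E(e^{\lambda\Xi}-1)^2\}^{1/2}\le C_\delta\big(e^{2(1+\delta)^2L/N}-1\big).$$

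Choose $\delta$ small and $n/s$ large, so that $2(1+\delta)^2/N\le(2+\epsilon)/n$. Applying Cauchy–Schwarz in (9) proves the claim. ∎

**Proof of (ii)** Take $\gamma\in(1-\epsilon/2,1)$ in Lemma 2 and put $\sigma=e^{-b}$. Then $\sigma^2e^{(2-\epsilon)L/n}\to0$. Let $\mathbb P_0$ be the law with $\mathbf B^0=\mathbf 0$ and $\mathbf D=\mathbf I$. Let $\mathbb P_k$ be obtained by giving task $k$ the coefficient vector $\boldsymbol\beta$ and noise level $\sigma$. It is within $o(1)$ of $\mathbb P_0$ in total variation.

Consider an estimator with maximal risk $r$, and put $d_k=\|\mathbf X\widehat{\mathbf B}_{*k}-\mathbf Y_{*k}\|_2/\sqrt n$. Under $\mathbb P_k$ we have $\mathbb Ed_k^2\le2\sigma^2(mr+1)$. Hence, for fixed $t\in(0,1/2)$,

$$\mathbb P_0(d_k>t)\le2\sigma^2mr/t^2+o(1).$$

Under $\mathbb P_0$, $\mathcal P\ge m^{-1}\sum_k(\|\mathbf W_{*k}\|_2/\sqrt n-d_k)_+^2$. Therefore

$$r\ge(1-2t)^2\big\{1-2\sigma^2mr/t^2-o(1)\big\}.$$

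Taking $t=1/4$ gives the first claim. If $m\le e^{(2-\epsilon)L/n}$, then $\sigma^2m\to0$, and letting $t\downarrow0$ gives $r\ge1-o(1)$. The estimator $\mathbf X^+\mathbf Y$ has risk at most one. ∎

## Appendix E. Proofs of Theorem 7 and Corollary 9

Assumption 1 implies the same eigenvalue bounds for the full design. We first analyze one call of the search. As in §4.1, $n,m,\tau$ in the next lemma refer to that call. Let $\Omega(T)=\|(\mathbf I-\mathbf P_T)\boldsymbol\Theta\|_{\rm F}^2$.

**Lemma 11** *Under Assumption 1, run the search on $\mathbf Y=\boldsymbol\Theta+\mathbf Z$. Suppose that the columns of $\mathbf Z$ are independent $N(\mathbf 0,v_k\mathbf I)$, with $\sum_kv_k=m$ and $\max_kv_k\le8$. With probability at least $1-Ce^{-2\ell}$, we have $z:=\|\mathbf Z\|_{\rm F}^2\in[nm/2,2nm]$, and the returned set satisfies*

$$z+\Omega(\widehat T)/2+|\widehat T|\tau\le nQ(\widehat T)\le z+Cs\tau .$$

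**Proof** *Concentration.* Fix $\mathbf A\succeq\mathbf 0$ and $K\ge1$. By (4) and the Gaussian tail bound, except with probability $4e^{-(K+2)\ell}$,

$$\begin{aligned}2|\operatorname{tr}(\boldsymbol\Theta^T\mathbf A\mathbf Z)|&\le\tfrac12\operatorname{tr}(\boldsymbol\Theta^T\mathbf A\boldsymbol\Theta)+C\|\mathbf A\|_2K\ell,\\ |\operatorname{tr}(\mathbf Z^T\mathbf A\mathbf Z)-m\operatorname{tr}\mathbf A|&\le C\|\mathbf A\|_2K\tau\qquad\text{if }\operatorname{rank}\mathbf A\le K,\end{aligned} \tag{10}$$

with universal constants. We apply (10) to at most four deterministic matrices for each set of size $K$. Since $\sum_K\binom dKe^{-K\ell}\le e$, all these bounds hold together with the stated probability. We may also assume $|z-nm|\le C\sqrt{nm\ell}\le nm/2$.

*Local optima.* Let $K=\lceil24s\kappa^{-6}\rceil$, and let $T$ be the set of this size at which the exchanges stop. We claim that $\Omega(T)\le Cs\tau$. Let $J=S\setminus T$. The claim is trivial if $J$ is empty, so assume it is not. Let $T'$ be obtained from $T$ by the best single addition, and put $g=F(T)-F(T')$.

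For $j\in J$, let $\boldsymbol u_j$ be the unit vector along $(\mathbf I-\mathbf P_T)\mathbf X_{*j}$. Adding $j$ lowers $F$ by $\|\mathbf Y^T\boldsymbol u_j\|_2^2$. The Gram matrix of the $\boldsymbol u_j$ is a Schur complement rescaled to unit diagonal, so its eigenvalues lie in $[\kappa^2,\kappa^{-2}]$. Their span contains the columns of $(\mathbf I-\mathbf P_T)\boldsymbol\Theta$. Applying (10) to $\sum_j\boldsymbol u_j\boldsymbol u_j^T$ gives

$$|J|(g-m)\ge\kappa^2\Omega(T)/2-Cs\tau. \tag{11}$$

For $i\in T'\setminus S$, let $\boldsymbol v_i$ be the unit vector along $(\mathbf I-\mathbf P_{T'\setminus i})\mathbf X_{*i}$. Deleting $i$ from $T'$ raises $F$ by $\|\mathbf Y^T\boldsymbol v_i\|_2^2$. The stopping rule implies

$$g\le\|\mathbf Y^T\boldsymbol v_i\|_2^2+F(T)/(nm).$$

The Gram matrix of the $\boldsymbol v_i$ is a principal submatrix of $(\mathbf X_{T'}^T\mathbf X_{T'})^{-1}$ rescaled to unit diagonal, so its norm is at most $\kappa^{-2}$. Each $\boldsymbol v_i$ is orthogonal to $\mathbf X_{S\cap T}$. Since $\Omega(T)\ge\kappa n\|\mathbf B^0_{J*}\|_{\rm F}^2$, we have

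$$\sum_i\|\boldsymbol\Theta^T\boldsymbol v_i\|_2^2\le\kappa^{-2}\|\mathbf X_J\mathbf B^0_{J*}\|_{\rm F}^2\le\kappa^{-4}\Omega(T).$$

There are at least $K/2$ such indices $i$. Average over them, apply (10) to $\sum_i\boldsymbol v_i\boldsymbol v_i^T$, and use $F(T)\le2\Omega(T)+4nm$. This gives

$$g-m\le\Big(\frac3{\kappa^4K}+\frac2n\Big)\Omega(T)+C\tau. \tag{12}$$

We have $|J|\le s$, and $s$ times the bracket in (12) is at most $\kappa^2/4$. Combining (11) and (12) proves the claim.

*Choice of size.* For any $T$ with $1\le|T|\le n/2$, apply the first line of (10) to $\mathbf I-\mathbf P_T$ and the second to $\mathbf P_T$. Using $|z/n-m|\le C\tau$, we obtain a universal $C_1\ge1$ with

$$z+\frac{\Omega(T)}2-C_1|T|\tau\le\frac{nF(T)}{n-r_T}\le z+3\Omega(T)+C_1|T|\tau .$$

Set $c_0=1/(8C_1)$ and $C_0=4C_1+4$. Since $\tau\le2m\ell$, every set considered has $z-C_1|T|\tau\ge nm/4$. Therefore $nQ(T)\ge z+\Omega(T)/2+|T|\tau$ for all of them. The set of size $K$ analyzed above has $nQ(T)\le z+Cs\tau$. ∎

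**Proof of Theorem 7** The search is equivariant under a common rescaling of the responses. Apply Lemma 11 to the $2m$ single-task calls. For all $k$, we obtain $\widetilde\sigma_k^2/\sigma_k^2\in[1/2,4]$ and

$$w_k:=\|\mathbf W_{*k}\|_2^2/n\in[1/2,2],\qquad 0\le U_k/\sigma_k^2-w_k\le Cs\ell/n. \tag{13}$$

Conditionally on the first half, Lemma 11 applies to the joint call. It gives $|\widehat T|\le Cs$. With $J=S\setminus\widehat T$, the lower eigenvalue bound then gives

$$n\sum_k\|\mathbf B^0_{Jk}\|_2^2/\sigma_k^2\le Cs\tau. \tag{14}$$

Now work with the full sample, and fix any $T$ with $|T|\le Cs$. Let $\omega_k=\|(\mathbf I-\mathbf P_T)\boldsymbol\Theta_{*k}\|_2^2/\sigma_k^2$. Then

$$\frac{\|(\mathbf I-\mathbf P_T)\mathbf Y_{*k}\|_2^2}{(n-r_T)\sigma_k^2}-w_k=\mathbf W_{*k}^T\Big(\frac{\mathbf I-\mathbf P_T}{n-r_T}-\frac{\mathbf I}n\Big)\mathbf W_{*k}+\frac{\omega_k+2\sqrt{\omega_k}\,g_k}{n-r_T},$$

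where $g_k\sim N(0,1)$. The matrix in parentheses has trace zero, spectral norm at most $1/n$ and Frobenius norm at most $C\sqrt s/n$. By (4), the right side lies in $[-e_k,\ e_k+4\omega_k/n]$, where

$$e_k=C(\sqrt{s\xi_k}+\xi_k)/n$$

for independent variables $\xi_k\ge0$ with $\mathbb P(\xi_k>x)\le4e^{-x}$.

There are at most $e^{Cs\ell}$ sets $T$. With probability at least $1-1/d$, all of them satisfy $\|\boldsymbol\xi\|_1\le C(m+s\ell)$ and $\|\boldsymbol\xi\|_\infty\le Cs\ell$. Consequently,

$$n\|\boldsymbol e\|_1\le C(m\sqrt s+s\tau),\qquad n^2\|\boldsymbol e\|_2^2\le Cs\ell(m+s\ell),\qquad n\|\boldsymbol e\|_\infty\le Cs\ell .$$

Take $T=\widehat T$. By (13) and (14),

$$|\widehat\sigma_k^2/\sigma_k^2-w_k|\le e_k+\min\{4\omega_k,Cs\ell\}/n,\qquad \sum_k\omega_k\le Cs\tau .$$

The first bound is at most $1/4$ by Assumption 1, so it also bounds $|\Delta_k|$ up to a constant factor. Taking the three norms proves the theorem. ∎

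**Proof of Corollary 9** Let $\boldsymbol h=\mathbf X^T\boldsymbol u-\boldsymbol e_j$. The $k$th remainder equals $\boldsymbol h^T(\mathbf B^0-\widehat{\mathbf B})_{*k}/\sigma_k$. With $T=\widehat T$ and $J=S\setminus T$, it is

$$\big(\boldsymbol h_J^T-\boldsymbol h_T^T\mathbf X_T^+\mathbf X_J\big)\mathbf B^0_{Jk}/\sigma_k-\boldsymbol h_T^T\mathbf X_T^+\mathbf W_{*k}.$$

We have $\|\boldsymbol h_{T\cup J}\|_2^2\le CA^2s\ell/n$ and $\|\mathbf X_T^+\mathbf X_J\|_2\le1/\kappa$. By (14), the squares of the first terms sum to at most $CA^2s^2\ell\tau/n^2$.

For fixed $T$, the second terms are independent centered normals with variance at most $CA^2s\ell/n^2$. By (4) and a union bound over $T$, their squares sum to at most $CA^2s\ell(m+s\ell)/n^2$. Adding the two bounds and using $\ell\le\tau$ proves the claim. ∎

## Appendix F. Proof of Theorem 8

Let $\mathbb P_0$ be the law with Gaussian design, $\mathbf B^0=\mathbf 0$ and $\mathbf D=\mathbf I$. Suppose that $\mathbf B$ has orthogonal columns of norm less than one, and set $\mathbf D^2=\mathbf I-\mathbf B^T\mathbf B$. Then the rows of $\mathbf X$ and $\mathbf Y$ are standard normal with cross-covariance $\mathbf B$. Let $\Lambda_{\mathbf B}$ be the likelihood ratio of this model to $\mathbb P_0$. A Gaussian integral gives

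$$\mathbb E_0\Lambda_{\mathbf B}\Lambda_{\mathbf B'}=\det(\mathbf I-\mathbf B^T\mathbf B')^{-n}. \tag{15}$$

**Proof** It suffices to treat the three terms separately.

For the first, use the prior of Appendix C with $\mathbf B^0=\mathbf 0$ and $b=0$. The density of $\sqrt n\zeta_k$ is bounded, so each error exceeds $c/\sqrt n$ with probability at least $3/4$. By Markov's inequality, at least half of them do so with probability at least $1/2$.

For the third, apply Lemma 2 with $\gamma=1/4$ to one task. This gives two laws at total variation distance $o(1)$ whose log noise levels are at $\ell_1$ distance $b$.

The second term is at most the first when $m>s$. So assume $m\le s$. After decreasing $s$ by a factor of at most two, we may assume that $m$ divides $s$. Put

$$\delta=\frac sn\sqrt{\frac{\log M}{5m}}\le\frac12 .$$

Choose one row uniformly from each section. Fill these $s$ rows with $s/m$ independent Haar orthogonal $m\times m$ matrices, each multiplied by $\sqrt{\delta m/s}$. Then $\mathbf B^T\mathbf B=\delta\mathbf I$ and $\sigma_k^2=1-\delta$ for all $k$. It suffices to show that this mixture is within $o(1)$ of $\mathbb P_0$.

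A Haar matrix $\mathbf O$ satisfies

$$\mathbb Ee^{\operatorname{tr}(\mathbf A^T\mathbf O)}\le e^{3\|\mathbf A\|_{\rm F}^2/(2m)}. \tag{16}$$

To see this, write a standard Gaussian matrix in polar form $\mathbf G=\mathbf O|\mathbf G|$. Then $\mathbb E(\mathbf G\mid\mathbf O)=\nu\mathbf O$ with $\nu=\mathbb E\operatorname{tr}|\mathbf G|/m$. Since $\mathbb E\operatorname{tr}|\mathbf G|^2=m^2$ and $\mathbb E\operatorname{tr}|\mathbf G|^4\le3m^3$, Hölder's inequality gives $\nu^2\ge m/3$. Jensen's inequality now gives (16).

Let $\mathbf B,\mathbf B'$ be independent draws. They share $u\sim\mathrm{Bin}(s,1/M)$ nonzero rows. The matrix $\mathbf C=\mathbf B^T\mathbf B'$ has $\|\mathbf C\|_2\le1/2$ and $\|\mathbf C\|_{\rm F}^2\le u\delta^2m/s$. The power series of the logarithm gives $-\log\det(\mathbf I-\mathbf C)\le\operatorname{tr}\mathbf C+\|\mathbf C\|_{\rm F}^2$.

Given the supports and $\mathbf B$, apply (16) to each block of $\mathbf B'$. By (15), the second moment of the mixture likelihood ratio is at most

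$$\mathbb E\exp\Big\{u\Big(\frac{3n^2\delta^2m}{2s^2}+\frac{n\delta^2m}s\Big)\Big\}\le\mathbb EM^{u/2}\le(1+M^{-1/2})^s\to1 .$$

So the total variation distance tends to zero. ∎

## Appendix G. Proof of Theorem 10

Let $\mathbf H$ be an $s\times s$ Hadamard matrix, and let $i(j)$ be the section containing covariate $j$.

**Proof of (i)** Put $m_0=\min\{m,s\}$. Suppose that such an estimator exists. We can then choose $k_0=o(\sqrt{m_0})$ with $m\mathcal E_2=o_P(k_0s^2/(n^2\log^2d))$. We map a graph from Conjecture 1 to a regression problem. As usual, continuous variables are generated with polynomially many bits.

Let $\mu=c/\sqrt{\log d}$, and let $\phi_\mu$ be the $N(\mu,1)$ density. Let $f_1$ be $\phi_\mu$ conditioned on $\{\phi_\mu\le3\phi_0/2\}$. For small $c$, this event has probability $1-o(d^{-2})$. Hence $f_0=2\phi_0-f_1$ is a density. Both can be sampled by rejection.

For each left vertex $j$ and right vertex $k$, draw from $f_1$ if the edge is present and from $f_0$ otherwise, and multiply by $H_{i(j),k}$. Call the resulting $d\times m_0$ matrix $\mathbf G$. Condition on the planted vertices. Up to $o(1)$ in total variation, the entries of $\mathbf G$ are independent unit-variance normals. Their mean is $\mu H_{i(j),k}$ on the planted biclique and zero elsewhere. Write this mean matrix as $3\sqrt n\,\mathbf C$.

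Draw standard normal matrices $\mathbf Y\in\mathbb R^{n\times m_0}$ and $\mathbf N\in\mathbb R^{n\times d}$. With probability $1-o(1)$, $\|\mathbf Y\|_2\le3\sqrt n$. On this event, set

$$\mathbf X=\frac{\mathbf Y\mathbf G^T}{3\sqrt n}+\Big(\mathbf I-\frac{\mathbf Y\mathbf Y^T}{9n}\Big)^{1/2}\mathbf N .$$

Given $\mathbf Y$, the matrix $\mathbf X-\mathbf Y\mathbf C^T$ has independent standard normal entries. By Gaussian conditioning, up to $o(1)$ in total variation, $\mathbf Y$ given $\mathbf X$ is a multivariate regression with coefficient matrix $\mathbf C(\mathbf I+\mathbf C^T\mathbf C)^{-1}$ and noise covariance $(\mathbf I+\mathbf C^T\mathbf C)^{-1}$.

Under the null, $\mathbf C=\mathbf 0$. Under the alternative, each section contains exactly one planted vertex. The columns of $\mathbf H$ are orthogonal, so $\mathbf C^T\mathbf C$ is diagonal. Its entries are $\delta=\mu^2s/(9n)$ on the $k_0$ planted tasks and zero elsewhere. Thus model (1) holds in both cases.

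The rows of $\mathbf X$ are independent normals with covariance between $\mathbf I$ and $2\mathbf I$. Since $s\log d=o(n)$, Assumption 1 holds with $\kappa=1/4$ with probability $1-o(1)$.

Append $m-m_0$ standard normal responses. Then $\|\log\boldsymbol\sigma\|_2$ equals $0$ under the null and $\frac12\sqrt{k_0}\log(1+\delta)$ under the alternative. Comparing $\|\log\widehat{\boldsymbol\sigma}\|_2$ with half of the latter value gives a consistent test. This contradicts Conjecture 1. ∎

**Proof of (ii)** Let $k_0=\min\{\lfloor\sqrt m\rfloor,s\}$ and $\delta=s/(np^2)$. Form $k_0$ disjoint groups of $k_0$ tasks. Choose one task uniformly from each group and one covariate uniformly from each section. Give the covariate chosen from section $i$ the coefficient $\sqrt{\delta/s}\,H_{ig}$ in the task chosen from group $g$. All other coefficients are zero, and $\mathbf D^2=\mathbf I-\mathbf B^T\mathbf B$. Let $\mathbb P_1$ be the resulting mixture.

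Under $\mathbb P_1$, $\|\log\boldsymbol\sigma\|_2^2\ge k_0\delta^2/4$. Thresholding $\|\log\widehat{\boldsymbol\sigma}\|_2$ proves the second property.

For the first, apply the Ornstein–Uhlenbeck operator with correlation $\sqrt t$. It maps $\Lambda_{\mathbf B}$ to $\Lambda_{t\mathbf B}$ and multiplies the Hermite component of degree $j$ by $t^{j/2}$. The odd components vanish. By (15), the inner product of the degree-$2r$ components of $\Lambda_{\mathbf B}$ and $\Lambda_{\mathbf B'}$ is therefore the coefficient of $t^r$ in $\det(\mathbf I-t\mathbf B^T\mathbf B')^{-n}$.

Suppose that two independent draws share $u$ covariates and $v$ tasks. The nonzero eigenvalues of $\mathbf B^T\mathbf B'$ are those of its principal submatrix on the shared tasks. This submatrix is the product of a $v\times u$ and a $u\times v$ matrix with entries $\pm\sqrt{\delta/s}$. So the absolute values of the eigenvalues sum to at most $uv\delta/s$, and the coefficient of $t^r$ is at most

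$$\binom{n+r-1}r\Big(\frac{uv\delta}s\Big)^r\le\Big(\frac{uv}{p^2}\Big)^r .$$

The variables $u$ and $v$ are independent binomials with means $s/M=o(1)$ and $1$. A binomial with mean $\lambda\le1$ has $r$th moment at most $\lambda r^r$. Hence the components of $d\mathbb P_1/d\mathbb P_0$ of degrees $1$ to $p$ have total squared norm at most

$$\frac sM\sum_{1\le r\le p/2}\Big(\frac rp\Big)^{2r}\le\frac sM=o(1).$$

The Cauchy–Schwarz inequality proves the first property. ∎
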